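# Exact Plateaus of the Mutual Information in Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all sources are Gaussian, the mutual information objective of Independent Component Analysis (ICA) is constant on the orthogonal group. We show that it can also be exactly constant, outside an arbitrarily small set, when no source is Gaussian. For every $N\ge2$ and $\epsilon>0$ we construct $N$ independent sources whose objective takes a single positive value on an open set of Haar measure at least $1-\epsilon$. The sources depend on $\epsilon$ and are not identically distributed. They have finite Fisher information and bounded densities of any prescribed finite smoothness. It follows that no number of exact evaluations of marginal entropies and their derivatives, fixed independently of the sources, suffices for separation. Conversely, if the sources have finite variances and entropies, and some but not all are Gaussian, the objective is not constant on any nonempty open set.

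## 1 Introduction

Comon [1] proved that independent sources can be recovered from an invertible linear mixture if at most one is Gaussian. Boscolo, Pan and Roychowdhury [2] considered any number of Gaussian sources, and concluded that minimizing the sum of the output entropies extracts the non-Gaussian ones. Related extraction theorems appear in [3][4]. The argument in [2] rests on the first-order conditions of the optimization problem. These hold at the separating matrices, and they hold everywhere when all sources are Gaussian. This raises the question of how much such local conditions can reveal when no source is Gaussian.

It is known that they admit false solutions. Multimodal sources can produce non-separating local minima [5][6]; see [7] for a recent account of the related likelihood equilibria. The work closest to ours is that of Vrins, Pham and Verleysen [6]. They approximate the output entropy of strongly multimodal sources by a function which, for two sources, is constant except at finitely many angles. This makes the objective nearly flat, but does not prevent its exact values or derivatives from revealing the mixing matrix. We know of no earlier example in which it is exactly constant on an open set, other than the Gaussian one.

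In this paper we construct such examples in every dimension $N\ge2$, with a plateau covering all but an arbitrarily small part of the group. In fact, away from the coordinate hyperplanes, we prescribe the output entropy exactly: up to a constant, it can be any sufficiently small multiple of a given smooth function that is even in each coordinate. Thus a function of $N-1$ variables is encoded in $N$ univariate densities. We then prove that, for sources of finite variance and entropy, no plateau exists when Gaussian and non-Gaussian sources are both present.

## 2 Mixture Model and Objective Function

Let $x=As$, where $s_1,\dots,s_N$ are independent, with zero means, unit variances and finite differential entropies. The data are sphered, so $A$ is orthogonal. For an orthogonal $B$, the outputs $y=Bx$ have mutual information

$$I(y_1,\dots,y_N)=\sum_i H(y_i)-\sum_j H(s_j).$$

Except when discussing algorithms, we take $A=I$. Writing $b_i$ for the rows of $B$, the objective is

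$$F(B)=\sum_{i=1}^N h(b_i),\qquad h(b)=H(b\cdot s),\tag{1}$$

and the first-order condition of [2] is

$$\nabla F(B)B^T=B\nabla F(B)^T.\tag{2}$$

We use two elementary facts. First, if a discrete variable $\mathcal D$ of finite entropy is a function of $Y$, then

$$H(Y)=H(\mathcal D)+H(Y\mid\mathcal D).\tag{3}$$

This is the exact form of the approximation used in [6]. Second, for densities with a common bound on their values and second moments,

$$|H(p)-H(p')|\le C\sup|p-p'|^{1/4}.\tag{4}$$

Indeed, $z\log z$ is Hölder continuous of order $3/4$ on bounded intervals, and $\int p^{1/2}\le C$ by the Cauchy–Schwarz inequality.

Fourier transforms are defined by $\hat u(\xi)=\int u(x)e^{-i\xi x}dx$.

## 3 Constructing a Flat Objective Function

Fix integers $N,q\ge2$ and $0<\delta<N^{-1/2}$. Put $d=N-1$, $D=2N$, $\alpha=\delta^{2d+1}$, and

$$\Sigma_\delta=\{b:\ |b|=1,\ |b_j|\ge\delta\ \ \forall j\},\qquad \mathcal R=\{r\in\mathbb R^d:\ \delta\le|r_j|\le1/\delta\ \ \forall j\}.$$

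For $b\in\Sigma_\delta$, the ratios $r_j=b_j/b_N$ define a point of $\mathcal R$, and

$$h(b)=H\Big(s_N+\sum_{j\le d}r_js_j\Big)-\tfrac12\log(1+|r|^2).\tag{5}$$

We start from compactly supported, nearly Gaussian variables, for which (5) is nearly constant. We then split the last density into weighted pieces and move the pieces far apart. Up to a constant, the output entropy depends linearly on the weights, and we choose them to cancel the remaining error. The pieces carry rapid oscillations. Correcting an error through the averaged nonlinear effect of oscillations is an idea that goes back to Nash [8].

### 3.1 Notation and a list of product functions

The construction has a large parameter $\Omega$. Constants may depend on $N,q,\delta$ and on orders of differentiation, but not on $\Omega$ or on the indices $m,n$ below.

We write $\|\cdot\|_k$ for the $C^k(\mathcal R)$ norm. The notation $u=O_*(a)$ means that $u$ and each of its $r$-derivatives are bounded by a constant times $a$, uniformly in any other variables. An exponent $-\infty$ means that the bound holds with every negative exponent. A function is *even* if it is even in each coordinate, and $\mathcal S$ denotes averaging over the $2^d$ sign changes of $r$.

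We use the interpolation inequality

$$\|u\|_k\le C\|u\|_0^{1/2}\|u\|_{2k}^{1/2}.\tag{6}$$

We also use the standard extension of functions on finitely many disjoint boxes to periodic functions, which is bounded in every $C^k$ norm [9]. The period is always $2\pi/\alpha$.

Fix a smooth even $\zeta$ with $0\le\zeta\le1$, supported in $[-1,1]$, equal to $1$ on $[-\frac12,\frac12]$, and satisfying $|\hat\zeta(\xi)|\le Ce^{-\sqrt{|\xi|}}$. Such functions exist by [10]. Let $\gamma$ and $\gamma_r$ be the centered Gaussian densities of variances $1$ and $1+|r|^2$, and put

$$\rho(r)=\int\zeta(y)^2/\gamma_r(y)\,dy.$$

**Lemma 1.** *For large $\Omega$ there is a list of at most $\Omega^{1/4}$ products $\prod_j\psi_j(|r_j|)^2$, with $\psi_j$ real and $|\psi_j^{(k)}|\le C_k\Omega^k$, with the following property. For every even $S=O_*(1)$ there is a nonnegative combination $P$ of these products, of bounded total weight, such that*

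$$S+\rho P=\mathrm{const}+O_*(\Omega^{-\infty}).$$

*Proof.* It suffices to work on $[\delta,1/\delta]^d$. Choose $c_0>0$ with $1/\rho\ge2c_0$ there, and extend $1/\rho-c_0$ to a nonnegative smooth periodic function. We expand periodic functions in products of sines and cosines, and measure them by the $\ell^1$ norm of their coefficients.

Fix a Fejér mean $P_0$ within distance $c_0/2$ of this extension. By Carathéodory's theorem, $P_0$ is a nonnegative combination of finitely many products of shifted Fejér kernels. Put these products on the list. Add all products whose factors are $1\pm\cos(\alpha kx)$ or $1\pm\sin(\alpha kx)$, with $0\le k\le\Omega^{1/(5d)}$. Every factor is the square of a smooth real function with the required bounds, and the list has $O(\Omega^{1/5})$ members.

For a large enough constant $a$,

$$(1-S/a)/\rho=P_0+c_0+Z,$$

where the coefficients of $Z$ have $\ell^1$ norm at most $c_0$ and decay uniformly faster than any power. Discarding the frequencies above $\Omega^{1/(5d)}$ changes $Z$ by $O_*(\Omega^{-\infty})$.

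After this, $c_0+Z$ is a nonnegative combination of $1$ and of functions $1\pm\prod_je_j(r_j)$, where each $e_j$ is a sine or a cosine. Such a function is the average of $\prod_j(1+\sigma_je_j)$ over the signs with $\prod_j\sigma_j=\pm1$. Multiplying by $a\rho$ proves the lemma. ∎

### 3.2 The nearly Gaussian variables

Let $\beta(x)=e^{-1/x}/(e^{-1/x}+e^{-1/(1-x)})$ on $(0,1)$, with $\beta=0$ to the left and $\beta=1$ to the right. Let $f$ be the probability density proportional to $\gamma(x)\beta(\Omega-|x|)$. Every Schwartz seminorm of $f-\gamma$ is $O(e^{-\Omega})$, and

$$|f^{(k)}|\le C_{k,\tau}f^{1-\tau}\qquad(0<\tau<1).\tag{7}$$

Fix a smooth even $\chi$, equal to $1$ for $\delta/4\le|x|\le(N+1)/\delta$ and supported in $\delta/8\le|x|\le2(N+1)/\delta$. Let $\Lambda$ be a power of two exceeding both $16(N+1)/\delta^2$ and $2^{d+2}$. For $j\le d$ define

$$\Omega_m=\Omega\Lambda^m,\qquad \varepsilon_m=\Omega_m^{-q-2},\qquad \hat w_j(\xi)=\sum_{m\ge1}\varepsilon_m\,(\chi\psi_{j,m})(\xi/\Omega_m).\tag{8}$$

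The terms occupy disjoint frequency bands. Their profiles $\psi_{j,m}$ are of two kinds.

- *Amplitude bands.* Assign to each product in Lemma 1 its own odd $m\in[\Omega^{1/4},4\Omega^{1/4}]$, and put $\psi_{j,m}(x)=\psi_j(|x|)$. For all other odd $m$, put $\psi_{j,m}=0$.
- *Phase bands.* For even $m$, put $\psi_{j,m}(x)=\exp(i2^mx^{2j+1})$.

Each $w_j$ is real. On the support of $\chi$ we have $|\psi_{j,m}^{(k)}|\le C_k2^{mk}$. Integration by parts therefore bounds the $l$th derivative of the $m$th term of $w_j$ by

$$C_{k,l}\,\varepsilon_m\Omega_m^{l+1}(1+2^{-m}\Omega_m|x|)^{-k}.$$

Since $2^m\le\Omega_m^{1/3}$, it follows that $\|w_j\|_{C^q}\le C/\Omega$ and that $(1-\zeta)w_j$ has bounded Schwartz seminorms. Put

$$u_j=\zeta w_j,\qquad g_j=\Big(1-\int u_j\Big)f+u_j.$$

For large $\Omega$, $g_j\ge f/2$ is a $C^q$ probability density supported in $[-\Omega,\Omega]$, with finite Fisher information. Each of its moments is bounded uniformly in $\Omega$, as is each Schwartz seminorm of $\hat g_j-\hat w_j$.

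Let $G_j$ be independent with densities $g_j$. Put $W=\sum_jr_jG_j$ and $p(y,r)=E f(y-W)$. By (7) and Hölder's inequality, for every multi-index $k$,

$$|\partial_r^kp|\le C_{k,\tau}\,p^{1-\tau}.\tag{9}$$

Thus every $r$-derivative of $p\log p$ is bounded by $Cp^{1/2}$ and extends continuously by zero to the set where $p=0$. Hence $H(p)$ is smooth in $r$, and $H(p)=O_*(1)$.

The function $\hat w_j$ has bounded $L^1$ norm and vanishes for $|\xi|\le2\Omega/\delta$. The decay of $\hat\zeta$ then gives $|\hat u_j(\xi)|\le Ce^{-\sqrt\Omega}$ for $|\xi|\le\Omega/\delta$. Invert $\hat p(\xi)=\hat f(\xi)\prod_j\hat g_j(r_j\xi)$, splitting the integral at $|\xi|=\Omega$. This gives $\sup|p-\gamma_r|\le Ce^{-\sqrt\Omega}$. By (4) and (6),

$$p-\gamma_r=O_*(e^{-\sqrt\Omega/2}),\qquad H(p)-\tfrac12\log\big(2\pi e(1+|r|^2)\big)=O_*(e^{-\sqrt\Omega/8}).\tag{10}$$

### 3.3 Splitting the last density

Put $\kappa=\gamma(1)/(2D)$. A *packet* in band $m$ is a finite family

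$$f_\theta(x)=f(x)+\kappa\zeta(x)\sum_l\cos(\Omega_mt_lx+\theta_l).$$

The sum has at most $D$ terms, and $\frac12\le|t_l|\le N+\frac12$. The phase vector $\theta$ ranges over a finite set on which each $e^{i\theta_l}$ has average zero. Thus $|f_\theta-f|\le f/2$, and the $f_\theta$ average to $f$.

Convolving $f_\theta$ with the law of $W$ gives $p+U_\theta$, where $|U_\theta|\le p/2$ and

$$U_\theta=\kappa\sum_l\operatorname{Re}\big(e^{i(\Omega_mt_ly+\theta_l)}Q_l\big),\qquad Q_l=E\big[\zeta(y-W)e^{-i\Omega_mt_lW}\big].$$

Define the *response* of the packet by

$$J(r)=\operatorname{avg}_\theta\int p\,\Phi(U_\theta/p)\,dy,\qquad \Phi(z)=(1+z)\log(1+z)-z=\sum_{k\ge2}\frac{(-z)^k}{k(k-1)}.\tag{11}$$

Note that $0\le J\le1$. To compute $J$, we start from

$$Q_l=\frac1{2\pi}\int\hat\zeta(\nu)e^{i\nu y}\prod_j\hat g_j\big(r_j(\Omega_mt_l+\nu)\big)\,d\nu.\tag{12}$$

**The tails.** Let $y_0=1+d/\delta$, and consider $|y|>y_0$. Expand each $g_j$ into its two summands. The term containing only the $u_j$ vanishes, because $\zeta$ and the $u_j$ are supported in $[-1,1]$. Every other term has a factor $\hat f$ in (12), so it is uniformly $O(\Omega_m^{-\infty})$. Since $p\,\Phi(U_\theta/p)\le|U_\theta|^{1/2}p^{1/2}$, this region contributes $O(\Omega_m^{-\infty})$ to $J$.

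As in (9), $|\partial_r^kU_\theta|\le C\Omega_m^{|k|}p^{1-\tau}$. The chain rule then bounds the derivative $\partial_r^k$ of the integrand in (11) by $C\Omega_m^{|k|}p^{1/2}$. By (6), the contribution of $|y|>y_0$ is $O_*(\Omega_m^{-\infty})$.

**The central region.** For $|y|\le y_0$, (10) shows that $1/p=O_*(1)$. Put $\Psi_m(r,t)=\prod_j\psi_{j,m}(r_jt)$. The rapid decay of $\hat\zeta$ and of $\hat g_j-\hat w_j$ turns (12) into

$$Q_l=\frac{\varepsilon_m^d}{2\pi}\int_{|\nu|\le\Omega_m/4}\hat\zeta(\nu)e^{i\nu y}\,\Psi_m(r,t_l+\nu/\Omega_m)\,d\nu+O_*(\Omega_m^{-\infty}).\tag{13}$$

**Amplitude packets.** In each amplitude band take one wave, with $t_1=1$ and $\theta_1\in\{0,2\pi/3,4\pi/3\}$. The derivatives of $\Psi_m$ are bounded by powers of $\Omega$, whereas $\Omega_m\ge\Lambda^{\Omega^{1/4}}$. Hence

$$Q_1=\varepsilon_m^d\big(\zeta(y)\Psi_m(r,1)+O_*(\Omega^{-\infty})\big).$$

The average of $U_\theta^2$ is $\kappa^2|Q_1|^2/2$. The second-order Taylor expansion of $\Phi$, together with (10), gives

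$$4\kappa^{-2}\varepsilon_m^{-2d}J=\rho(r)\Psi_m(r,1)^2+O_*(\Omega^{-\infty}).\tag{14}$$

By Lemma 1, adding a nonnegative combination of these responses turns any even $S=O_*(1)$ into a constant plus $O_*(\Omega^{-\infty})$. The total weight needed is at most $e^{C\Omega^{1/4}}$.

**Phase packets.** These supply the arbitrarily high Fourier modes needed for an exact correction. Put $v_j=r_j^{2j+1}$, and write $\langle n\rangle=1+|n|$ for $n\in\mathbb Z^d$.

The map $(t_1,\dots,t_N)\mapsto\big(\sum_lt_l^{2j+1}\big)_{j=0}^d$ has a nonsingular Jacobian at $(1,\dots,N)$, by the Vandermonde determinant. Put $t_{N+l}=-l$ for $l\le N$. By the inverse function theorem, for each $n$ we can choose an even $m$ with $c\langle n\rangle\le2^m\le C\langle n\rangle$, and numbers $t_l$ within $\frac12$ of $l$ for $l\le N$, such that

$$\sum_{l=1}^Dt_l=0,\qquad 2^m\sum_{l=1}^Dt_l^{2j+1}=\alpha n_j\quad(1\le j\le d).\tag{15}$$

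For $\vartheta\in\{0,\pi/2,\pi,3\pi/2\}$, let $\theta$ range over all vectors of multiples of $\pi/(2D)$ with $\sum_l\theta_l=\vartheta$, modulo $2\pi$. This defines the packet $(n,\vartheta)$.

In a phase band,

$$\Psi_m(r,t+\nu/\Omega_m)/\Psi_m(r,t)=\exp\Big(i\sum_jv_j\lambda_j\Big),$$

where $\lambda_j$ is independent of $r$ and $|\lambda_j|\le C2^m|\nu|/\Omega_m$. Therefore (13) gives

$$Q_l=\varepsilon_m^d\,\Psi_m(r,t_l)\big(\zeta(y)+O_*(2^m/\Omega_m)\big).\tag{16}$$

Expand $\Phi$ through order $D$. The monomials carry factors $e^{ik\cdot\theta}$ with $\sum_l|k_l|\le D$. The average of such a factor vanishes unless all $k_l$ are congruent modulo $4D$. Only $k=0$ and $k=\pm(1,\dots,1)$ remain. We obtain three contributions to $J$.

1. The terms with $k=0$ involve only the moduli $|Q_l|^2$. Since $|\Psi_m|=1$, their integral is a function $S_n=O_*(1)$, uniformly in $n$.

2. The other two terms give $c_D\int\operatorname{Re}\big(e^{i\vartheta}\prod_lQ_l\big)p^{1-D}dy$, where $c_D=2(D-2)!(\kappa/2)^D$. By (15) and (16),
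$$\prod_lQ_l=\varepsilon_m^{dD}e^{i\alpha n\cdot v}\big(\zeta^D+O_*(2^m/\Omega_m)\big).$$

3. The Taylor remainder is $U_\theta^{D+1}p^{-D}$ times a smooth function of $U_\theta/p$. By (16), each $r$-derivative costs at most a factor $C2^m$. Its $C^K$ norm is therefore at most $C\varepsilon_m^{d(D+1)}2^{mK}$.

Put $\rho_D(r)=\int\zeta^Dp^{1-D}dy$. Both $\rho_D$ and $1/\rho_D$ are $O_*(1)$. Since $\Omega_m\ge\Omega\,2^{m(d+2)}$, we have shown that, for each fixed $K$,

$$\Big\|\frac{J_{n,\vartheta}-S_n}{c_D\varepsilon_m^{dD}}-\rho_D\cos(\alpha n\cdot v+\vartheta)\Big\|_K\le C\Omega^{-1}\langle n\rangle^{K-d-1}.\tag{17}$$

### 3.4 Solving for the weights

Set

$$K_0=(q+2)dD\log_2\Lambda,\qquad K=2K_0+(q+1)d+1.$$

For the packet $(n,\vartheta)$ we have $\Omega_m^q\le\varepsilon_m^{-dD}\le C(\Omega\langle n\rangle)^{K_0}$.

**Lemma 2.** *For large $\Omega$ and every even $E\in C^K(\mathcal R)$, there are weights $\pi_P\ge0$ on the packets such that*

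$$\sum_P\pi_P\,\mathcal SJ_P=E+\mathrm{const}\quad\text{on }\mathcal R.\tag{18}$$

*The amplitude packets have total weight at most $e^{C\Omega^{1/4}}\|E\|_K$, and*

$$\pi_{n,\vartheta}\le C\Omega^{K_0}\langle n\rangle^{K_0-K}\|E\|_K.\tag{19}$$

*Proof.* Apply $\mathcal S$ to (17), and cancel $\mathcal SS_n$, up to a constant, with amplitude packets. After division by $c_D\varepsilon_m^{dD}$, this adds an error of size $(\Omega\langle n\rangle)^{K_0}O(\Omega^{-\infty})$, which fits within the bound in (17). We obtain a nonnegative combination $R_{n,\vartheta}$ of the functions $\mathcal SJ_P$ such that

$$R_{n,\vartheta}=\mathcal S\big[\rho_D\cos(\alpha n\cdot v+\vartheta)\big]+\mathrm{const}+e_{n,\vartheta},\qquad \|e_{n,\vartheta}\|_K\le C\Omega^{-1}\langle n\rangle^{K-d-1}.$$

It uses the packet $(n,\vartheta)$ with weight at most $C(\Omega\langle n\rangle)^{K_0}$, and amplitude packets with total weight at most $e^{C\Omega^{1/4}}\langle n\rangle^{K_0}$.

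The map $r\mapsto v$ is a diffeomorphism of $\mathcal R$ onto disjoint boxes inside one period. Extend $E/\rho_D$ periodically in $v$ and expand it in a Fourier series. The four values of $\vartheta$ allow all coefficients to be nonnegative:

$$E=\rho_D\sum_{n,\vartheta}c_{n,\vartheta}\cos(\alpha n\cdot v+\vartheta),\qquad 0\le c_{n,\vartheta}\le C\|E\|_K\langle n\rangle^{-K}.$$

Since $E$ is even,

$$E=\sum c_{n,\vartheta}R_{n,\vartheta}+\mathrm{const}+E',\qquad E'=-\sum c_{n,\vartheta}e_{n,\vartheta}.$$

The first series converges uniformly, because its packet weights are summable and $0\le J_P\le1$. The second converges in $C^K$, is even, and satisfies

$$\|E'\|_K\le C\Omega^{-1}\|E\|_K\sum_n\langle n\rangle^{-d-1}\le\tfrac12\|E\|_K.$$

Repeat the step with $E'$, and so on. The residuals tend to zero, and the weights are bounded by geometric series. This gives (18) and the stated bounds. ∎

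Now let $\varphi$ be a smooth even function on the unit sphere, regarded as a function of $r$ through $b=(r,1)/\sqrt{1+|r|^2}$. Apply Lemma 2 to

$$E=\mathcal SH(p)-\tfrac12\log\big(2\pi e(1+|r|^2)\big)-\eta\varphi,\qquad |\eta|\,\|\varphi\|_K\le e^{-\sqrt\Omega}.$$

By (10), $\|E\|_K\le Ce^{-\sqrt\Omega/8}$. The total packet weight therefore tends to zero as $\Omega\to\infty$.

List the members of all packets as $f_1,f_2,\dots$, with amplitude packets first and phase packets in order of increasing $|n|$. Divide each packet's weight equally among its members, obtaining weights $\pi_k$. Put $f_0=f$ and $\pi_0=1-\sum_{k\ge1}\pi_k$. Then $\sum_k\pi_kf_k=f$, so $\pi_kf_k(x)$ is the joint density of an integer $\iota$ and a real variable $X$. Take this pair independent of the $G_j$.

Computing the mutual information between $\iota$ and $X+W$ gives

$$H(X+W\mid\iota)=H(p)-\sum_P\pi_PJ_P+\sum_k\pi_k\Big(\int f_k\Big)\log\Big(\int f_k\Big).$$

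The last sum is independent of $r$. By (18),

$$\mathcal S\,H(X+W\mid\iota)=\tfrac12\log(1+|r|^2)+\eta\varphi+\mathrm{const}.\tag{20}$$

Members of amplitude packets have indices at most $3\Omega^{1/4}$, and members of the packet $(n,\vartheta)$ have indices at most $C\Omega\langle n\rangle^d$. The bounds of Lemma 2 and the choice of $K$ show that the $q$th moment of $\iota$ is finite and tends to zero as $\Omega\to\infty$. They also give

$$\sum_k\pi_k\Big(\|f_k\|_{C^q}+\int (f_k')^2/f_k\Big)<\infty,\tag{21}$$

since the bracket is at most $C\Omega_m^q$ in band $m$.

### 3.5 Assembling the sources

Given $L>0$, choose an even integer $\mu\ge e^L$. Put $\Gamma=4(\mu+N)/\delta^2$ and $a_l=\Omega\Gamma^l$. Fix $\Omega$ so large that the preceding construction applies and the second moment of $\iota$ is at most $\Gamma^{-4d-4}$.

Take $\ell_j$ uniform on $\{0,\dots,\mu-1\}$ and Bernoulli variables $\xi_j$, independent of one another and of all earlier variables. Define

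$$s_j=(-1)^{\ell_j}G_j+a_j\ell_j+a_{d+j}\xi_j\quad(j\le d),\qquad s_N=X+a_{2d+1}\xi_N+a_{2d+2}\iota.\tag{22}$$

Without its Bernoulli term, each source has variance at most $V=\mu^2a_d^2$. Since $V\le a_{d+1}^2/4$, the Bernoulli parameters can be chosen to make every variance equal to $V$.

For $r\in\mathcal R$, the output $Y=s_N+\sum_jr_js_j$ determines the whole string $\mathcal D=(\ell,\xi,\iota)$. To see this, take two distinct strings, and let $a_l$ be the largest scale at which they differ. The only unbounded digit, $\iota$, has the largest scale of all. The discrete parts of the two outputs therefore differ by at least

$$\delta a_l-2\mu a_{l-1}/\delta>2N\Omega/\delta.$$

The continuous part of $Y$ has absolute value at most $N\Omega/\delta$, so the two strings cannot give the same output.

By (3), $H(Y)=H(\mathcal D)+\mathcal S\,H(X+W\mid\iota)$, where the signs $(-1)^{\ell_j}$ produce the average $\mathcal S$. Equations (5) and (20) now give $h=\mathrm{const}+\eta\varphi$ on $\Sigma_\delta$. Centering the sources and dividing them by $\sqrt V$ changes only the constant.

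The regularity of the sources follows from that of the $g_j$ and from (21). None is Gaussian, since each density vanishes on an interval. Finally, if the rows of $B$ lie in $\Sigma_\delta$, both $y_1$ and $y_2$ determine $\ell_1$, so

$$I(y_1,\dots,y_N)\ge I(y_1,y_2)\ge\log\mu\ge L.$$

This establishes the following result.

**Theorem 1 (Exact Prescription of the Output Entropy).** *Let $N,q\ge2$, $0<\delta<N^{-1/2}$ and $L>0$. Let $\varphi$ be a smooth function on the unit sphere, even in each coordinate. For every sufficiently small $|\eta|$ there are $N$ independent non-Gaussian sources, with zero means and unit variances, and a constant $c$ such that*

$$H(b\cdot s)=c+\eta\varphi(b)\qquad\text{for all }b\in\Sigma_\delta.$$

*The sources have finite entropy, finite Fisher information and finite $q$th moments. Their densities are bounded and have bounded continuous derivatives through order $q$. The outputs have mutual information at least $L$ whenever all rows of the orthogonal matrix $B$ lie in $\Sigma_\delta$.*

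### 3.6 Consequences for optimization

Take $\eta=0$, and assume $0<\epsilon<1$. Then $F$ is constant on the open set where every $|b_{ij}|>\delta$. A coordinate of a uniform unit vector has absolute value at most $\delta$ with probability at most $\sqrt N\delta$. The complement of this open set therefore has Haar measure at most $N^{5/2}\delta$.

An *entropy query* at a vector $w\ne0$ returns the exact value of $w\mapsto H(w^Tx)$ there, together with all its derivatives that exist. Evaluating the objective and its derivatives at one matrix takes $N$ queries. Consider a randomized, adaptive algorithm that knows the source laws, accesses the mixture only through $T$ such queries, and returns an orthogonal matrix $\hat B$. Let $A$ be Haar distributed.

Following the usual method for oracle lower bounds [11], first run the algorithm on the function $c+\log|w|$. Its queries $w_1,\dots,w_T$ and its output $\hat B_0$ are independent of $A$. With probability at least $1-TN^{3/2}\delta$, every coordinate of every $A^Tw_k/|w_k|$ exceeds $\delta$ in absolute value. On this event the true entropy equals $c+\log|w|$ near each query, so the true run also returns $\hat B_0$. Since $\hat B_0A$ is Haar distributed, the choice $\delta=\epsilon N^{-3/2}/\max(N,T)$ proves the next theorem.

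**Theorem 2 (Plateau Theorem).** *For all $N,q\ge2$, $T\ge1$, $L>0$ and $0<\epsilon<1$, there are non-Gaussian sources, with the regularity stated in Theorem 1, such that:*

1. *The mutual information equals a single constant, at least $L$, on an open set of orthogonal matrices of Haar measure at least $1-\epsilon$. Every matrix in this set satisfies (2) and is a non-strict local minimum.*
2. *For Haar distributed $A$ and any algorithm restricted to $T$ entropy queries, the law of $\hat BA$ is within total variation distance $\epsilon$ of Haar measure.*

## 4 Mixtures Containing a Gaussian Source

Suppose now that $s_N$ is Gaussian, that $s_1$ is not, and that $F$ is constant on a nonempty open set. Shrink the set so that its matrices have no zero entries. Where $b_N\ne0$, the output density depends continuously on $b$ in the supremum norm, so $h$ is continuous there by (4).

**Concavity along meridians.** A unit vector with no zero entries lies on a curve

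$$b(t)=\big(\sqrt t\,u,\ \sigma\sqrt{1-t}\big),\qquad 0<t<1,\quad u\in\mathbb R^{N-1},\ |u|=1,\quad\sigma=\pm1.\tag{23}$$

Costa's theorem [12] states that, for $U$ of finite variance and an independent standard Gaussian $Z$, the function $\mathcal N(\tau)=\exp\big(2H(U+\sqrt\tau Z)\big)$ is concave on $\tau>0$. Take $U=\sum_{j<N}u_js_j$. Then

$$e^{2h(b(t))}=t\,\mathcal N\big((1-t)/t\big)$$

is concave in $t$. It is at least $2\pi e(1-t)$. It is strictly less than $2\pi e$, because by Cramér's theorem a sum of independent variables is Gaussian only if every summand is. A concave function with these bounds is strictly decreasing, so its logarithm is strictly concave. Thus $h(b(t))$ is strictly concave.

For $N=2$, the rows have parameters $t$ and $1-t$. Hence $F$ is strictly concave in $t$, which is a contradiction.

**A local form of Gleason's theorem.** Let $N\ge3$. Gleason [13] showed that a continuous function on the sphere with constant sum over all orthonormal bases is a quadratic form. We need the corresponding local statement.

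First suppose that $h$ is smooth. Label any three rows $1,2,3$. Let $X_1$ be the vector field on the orthogonal group with $X_1b_2=b_3$ and $X_1b_3=-b_2$, which fixes all other rows. Define $X_2,X_3$ cyclically, so that $[X_1,X_2]=X_3$. Every identity below also holds after cyclic permutation of the indices.

Write $h_i=h(b_i)$. Since $X_1h_1=0$ and $X_1F=0$, we may put $z_1=X_1h_2=-X_1h_3$. Commuting the vector fields gives

$$X_2z_1=-X_3h_2=z_3,\qquad X_3z_1=-X_2h_3=-z_2.$$

Consequently $X_1z_1=[X_2,X_3]z_1=-X_2z_2-X_3z_3$. Moreover,

$$X_1X_2z_2=X_3z_2+X_2X_1z_2=2z_1,\qquad X_1X_3z_3=-X_2z_3+X_3X_1z_3=2z_1.$$

It follows that $X_1^2z_1=-4z_1$, that is,

$$X_1^3h_2+4X_1h_2=0.\tag{24}$$

Let $\tilde h(w)=|w|^2h(w/|w|)$. A Taylor expansion identifies the left side of (24) with the third derivative of $\tilde h$ at $b_2$ in the direction $b_3$. With $b_2$ fixed, $b_3$ can vary over an open subset of the unit sphere of $b_2^\perp$. The cubic form $d^3\tilde h(b_2)$ therefore vanishes on $b_2^\perp$. Also $d^3\tilde h(b_2)[b_2,\cdot,\cdot]=0$, because $d^2\tilde h$ is homogeneous of degree zero. So $d^3\tilde h=0$ locally. Near the $i$th row, we thus have $h(b)=bP_ib^T$ for a symmetric matrix $P_i$.

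If $h$ is only continuous, average $h(bR)$ against a smooth density of rotations $R$ concentrated near the identity. This preserves the hypothesis on a smaller open set. Uniform limits of quadratic forms are quadratic forms, so the same conclusion holds.

The polynomial $\sum_ib_iP_ib_i^T$ is constant on an open subset of the orthogonal group. By analyticity and invariance under sign changes of rows, it is constant on the whole group. Rotating rows $k$ and $l$ gives $b_k(P_k-P_l)b_l^T=0$ for every orthonormal pair. Hence $P_k-P_l$ is a multiple of the identity. There is thus a single symmetric $P$ such that, near each row $b_i$,

$$h(b)=bPb^T+c_i.$$

**The contradiction.** Along the curve (23) through $b_i$, this function is locally an affine function of $t$ plus

$$2\sigma\sqrt{t(1-t)}\sum_{j<N}P_{jN}u_j.$$

Strict concavity forces $b_{iN}\sum_{j<N}P_{jN}b_{ij}>0$ for every $i$. But these numbers sum to zero, since the columns of $B$ are orthogonal. We have obtained the following theorem.

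**Theorem 3 (Gaussian Sources Exclude Plateaus).** *Let $N$ independent sources have unit variances and finite entropies, and let exactly $M$ of them be Gaussian. If $1\le M<N$, the objective (1) is not constant on any nonempty open set of orthogonal matrices.*

## 5 Conclusions

For $N\ge2$ sources of finite variance and entropy, an open plateau of the ICA objective is possible exactly when the number of Gaussian sources is $0$ or $N$. In the first case it can cover all but an arbitrarily small fraction of the orthogonal group. The identifiability theorem of [2], read as a statement about global minimizers, is unaffected. It cannot, however, be strengthened to a guarantee based on derivative conditions of any order, or on a number of entropy queries depending only on $N$.

Our sources have different laws and depend on the size of the plateau, and we give no bound on their Fisher information that is uniform in that size. The lower bound concerns algorithms that see only marginal entropies and their derivatives. Whether identically distributed non-Gaussian sources can have an exact plateau remains open.
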